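# Hybrid RL without Bilinear Rank: A Convex Value Class Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hybrid reinforcement learning, where a learner holds an offline dataset and may also run episodes in the environment. Song et al. (2022) proved that their algorithm Hy-Q competes with any policy covered by the data, provided that the value class is Bellman complete and the MDP has small bilinear rank $d$. We show that for convex value classes the rank assumption can be deleted, with no other structural condition in its place. Our algorithm, Hybrid Forward Matching or Hy-FM, has a cumulative suboptimality bound of order $\sqrt T$ whose coefficient depends only on the horizon, the coverage and the metric entropy of the class. Under single-policy concentrability it needs only a least squares oracle. The statistical guarantee extends to every class that contains the Bellman backups of its convex hull. We also prove that $\sqrt{dT}$ is unavoidable for general complete classes, even with unlimited expert data, and that for convex classes neither offline nor online data is sufficient alone.

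## 1 Introduction

An online RL agent has to find rewarding behavior by itself. With general function approximation, known guarantees for this task require a structural parameter of the MDP, such as the bilinear rank, to be small. Such a parameter limits how often a new policy can reveal a new kind of Bellman error. It can be very large even when the value class is easy to learn by regression.

An offline agent does not explore, and aims to match the best policy that its data cover. Bellman completeness is not enough for this goal (Liu et al., 2026). The agent may estimate the optimal value accurately and still move to states where it does not know how to act.

In hybrid RL the agent has both kinds of data. The main theorem of Song et al. (2022) states that, with $T$ offline samples per step and $T$ online rounds, Hy-Q has cumulative suboptimality
$$\widetilde O\Big(\max\{C_{\pi^e},1\}\sqrt{dH^2T\log|\mathcal F|}\Big)$$
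against any policy $\pi^e$. Here $H$ is the horizon, $\mathcal F$ is a Bellman complete class, $C_{\pi^e}$ measures coverage and $d$ is the bilinear rank. Low rank already makes online RL statistically tractable, so the benefit of the offline data in this theorem is computational. We ask whether offline data can remove the need for low rank altogether.

We show that it can, using a new algorithm, Hybrid Forward Matching (Hy-FM). Suppose that (1) the offline distribution covers $\pi^e$, and (2) the value class is Bellman complete and convex. Then Hy-FM has cumulative suboptimality
$$\widetilde O\Big((C\sqrt H+H^2)\sqrt{TL}\Big),$$
where $L$ is the metric entropy of the class at one step. The rank may be infinite. The coverage coefficient $C$ equals $C_{\pi^e}$ when Bellman backups stay away from the boundary of the class, and it is always controlled by single-policy concentrability. Under the latter condition, the bound is attained with polynomially many least squares regressions. For the statistical bound, convexity can be weakened to a closure condition that holds in both models worked out by Song et al.

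Two lower bounds show what is needed for such a result. For general complete classes, every hybrid algorithm suffers $\Omega(\sqrt{dT})$, so some condition beyond completeness is necessary. For convex complete classes, we give problems where offline learning fails at any prescribed sample size and online learning needs $\Omega(N)$ episodes, while Hy-FM needs $O(\log^2N)$ samples. In this setting the benefit of hybrid RL is therefore statistical.

## 2 Related Works

We group earlier results by the access they assume, and then list the techniques that we borrow.

**Pure online RL.** General guarantees scale with the Bellman rank, bilinear rank, Bellman Eluder dimension or coverability (Jiang et al., 2017; Du et al., 2021; Jin et al., 2021; Xie et al., 2023). For linear Bellman complete models, Fan (2026) gives a polynomial-time algorithm. None of these structural parameters appears in our bounds.

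**Online RL with reset distributions.** CPI and PSDP (Kakade and Langford, 2002; Bagnell et al., 2003) need no rank condition, but they restart the environment from an exploratory distribution. Our episodes start only from the initial distribution.

**Offline RL.** Guarantees under partial coverage use completeness for a whole class of policies (Xie et al., 2021), or further conditions such as a value gap, regularization or a second function class (Chen and Jiang, 2022; Zhan et al., 2022; Uehara et al., 2023; Liu et al., 2026). Liu et al. (2026) prove that ordinary completeness is insufficient, using a nonconvex class of four functions. Golowich and Moitra (2024) prove that it is sufficient for linear classes, with polynomial dependence on the dimension, and that offline learning is unusually sensitive to violations of completeness. Our Theorem 4 shows that their positive result does not extend to general convex classes.

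**Online RL with offline datasets.** Our starting point is Song et al. (2022). Later analyses keep an exploration parameter: the bilinear rank (Nakamoto et al., 2023), coverability (Amortila et al., 2024), an eluder-type coefficient (Tan and Xu, 2024; Tan et al., 2025; Huang et al., 2025), or the dimension of a linear MDP (Wagenmaker and Pacchiano, 2023; Tan et al., 2024).

The closest rank-free results make policy-dependent assumptions. Zhou et al. (2024) need completeness for policy evaluation operators, or else a covering reset distribution. Song et al. (2024) need data generated by a member of a known policy class, together with realizability of the value functions of all policies. We use no policy class and only the Bellman optimality operator. To our knowledge, no polynomial guarantee was known under these assumptions.

**Borrowed techniques.** Training a policy forward in time is due to Ross and Bagnell (2010). It was combined with moment matching by Sun et al. (2019) and brought to hybrid RL by Song et al. (2024). Viano et al. (2026) solve a game between a policy and a value class at each step, as we do, but they query an expert at the learner's states. Our Lagrangian comes from the linear programming approach to RL (Jiang and Huang, 2020; Zhan et al., 2022). We solve games by the method of Freund and Schapire (1999), and we pass from samples to policies with the two-martingale argument of Aden-Ali et al. (2023).

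## 3 Preliminaries

We consider an MDP with horizon $H$, countably many states at each step $h=0,\dots,H-1$, $A\ge2$ actions and initial distribution $d_0$. Rewards lie in $[0,1]$ and sum to at most $1$ along each trajectory. For a general bound $V_{\max}$, rescale and multiply every suboptimality bound by $V_{\max}$. A policy $\pi$ has value $V^\pi$ and occupancy $d_h^\pi$ at step $h$. We write
$$v_f(s)=\max_af(s,a),\qquad f(s,q)=\sum_aq(a|s)f(s,a),\qquad \mathcal Tf(s,a)=\mathbb E[r+v_f(s')\mid s,a].$$

For each $h$ we have $m$ i.i.d. offline transitions $(x_{h,i},r_{h,i},s'_{h,i})$, where the state-action pair $x_{h,i}$ is drawn from $\nu_h$. A weight vector $w\in\mathbb R^{H\times m}$ has one entry per transition. Identifying functions with their values on the offline pairs, we set
$$\langle w_h,g\rangle=\frac1m\sum_iw_{h,i}\,g(x_{h,i}),\qquad\langle w,u\rangle=\sum_h\langle w_h,u_h\rangle,$$
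and write $\|\cdot\|$ for the associated norms. The population norm is $\|u\|_\nu=(\sum_h\mathbb E_{\nu_h}u_h^2)^{1/2}$.

The value class is $\mathcal F=\mathcal F_0\times\dots\times\mathcal F_{H-1}$, with values in $[-1,1]$, and $\mathcal F_H=\{0\}$. Let $\bar{\mathcal F}_h$ be the convex hull of $\mathcal F_h$, and let $\bar{\mathcal F}=\prod_h\bar{\mathcal F}_h$. The *regression oracle* takes finitely many pairs with real labels and deterministically returns a least squares fit in $\mathcal F_h$. Let $\widehat{\mathcal T}f_{h+1}$ be its output on the pairs $x_{h,i}$ with labels $r_{h,i}+v_{f_{h+1}}(s'_{h,i})$. The true and estimated Bellman residuals are
$$\mathcal E_h(f)=\mathcal Tf_{h+1}-f_h,\qquad\widehat{\mathcal E}_h(f)=\widehat{\mathcal T}f_{h+1}-f_h.$$

We measure the size of $\mathcal F$ by covering. Let $\bar n=\max\{m,T\}$, where $T$ is the number of episodes. In results with a batch size $n$, let $\bar n=\max\{m,n\}$ instead. Fix $L\in[1,\bar n]$ such that each $\mathcal F_h$ contains a sup-norm $(L/\bar n)$-net $\mathcal F_h^\circ$ with at most $e^L$ elements. Thus $L$ plays the role of $\max_h\log|\mathcal F_h|$. For a failure probability $\delta\in(0,1)$, define
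$$\iota=L+\ln\frac{4H\bar n}\delta,\qquad\varepsilon_k=c_0\kappa\sqrt{\iota/k},\qquad\Delta=\sqrt H\,\varepsilon_m.$$
Here $c_0\ge 1$ is a sufficiently large absolute constant, $\kappa=1$ if $\mathcal F$ is convex, and $\kappa=\ln^{3/2}(4A\bar n)$ otherwise.

## 4 Hybrid Forward Matching

Hy-FM is built around the Lagrangian
$$\mathcal L(f,w)=\mathbb E_{d_0}v_{f_0}+\langle w,\mathcal E(f)\rangle .$$
It first finds weights for which $\inf_{f\in\bar{\mathcal F}}\mathcal L(f,w)$ is large. It then builds, one step at a time, a policy that nearly earns this amount.

**Weighting step.** Given $k$ initial states, with empirical average $\widehat{\mathbb E}_0$, choose
$$w\in\arg\max_{\|w\|\le1/\Delta}\ \Big\{\inf_{f\in\bar{\mathcal F}}\big[\widehat{\mathbb E}_0v_{f_0}+\langle w,\widehat{\mathcal E}(f)\rangle\big]-\Delta\|w\|\Big\}.\tag{1}$$
For convex classes, Lemma 7 gives a replacement for (1) that uses only the oracle.

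**Matching step.** Let $S$ be a multiset of $k$ states at step $h$, with empirical average $\widehat{\mathbb E}_S$. Lemma 4 uses $\lceil k\ln A\rceil$ oracle calls to compute action probabilities $q_S$ on $S$ and a function $f_S\in\bar{\mathcal F}_h$ such that
$$\widehat{\mathbb E}_S\,g(s,q_S)\ \ge\ \widehat{\mathbb E}_S\,v_{f_S}+\langle w_h,g-f_S\rangle-3/\sqrt k\qquad\text{for all }g\in\mathcal F_h.\tag{2}$$
Given states $s_1,\dots,s_n$, let $S_k$ be the multiset of the first $k$, and let $S+s$ denote $S$ with $s$ added. The matching step returns
$$\pi_h(\cdot|s)=\frac1n\sum_{k=1}^nq_{S_{k-1}+s}(\cdot|s),\qquad f_h=\frac1n\sum_{k=1}^nf_{S_k}.\tag{3}$$
To act at $s$, the policy draws $k$ uniformly and solves (2) once, with $s$ added to the stored states. We call $f_h$ the *witness* of the step.

A *forward pass* with batch size $n$ does the following for $h=0,\dots,H-1$. It runs $n$ episodes with $\pi_0,\dots,\pi_{h-1}$ and applies (3) to the states reached at step $h$. To control cumulative suboptimality, these episodes must also be completed well. Algorithm 1 completes them with a smaller copy of itself.

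> **Algorithm 1: Hy-FM.** Set $\rho=(H+2)^2$ and call $\mathrm{Play}(-1,T)$.
>
> $\mathrm{Play}(h,n)$ runs exactly $n$ episodes:
> 1. If $h=H$ or $n<\rho$, run $n$ episodes that follow $\pi_0,\dots,\pi_{h-1}$ and act uniformly afterwards. Return.
> 2. Set $k=\lfloor n/\rho\rfloor$ and call $\mathrm{Play}(h,k)$.
> 3. If $h=-1$, compute $w$ from the initial states of these $k$ episodes. Otherwise compute $\pi_h$ by (3) from their states at step $h$.
> 4. Call $\mathrm{Play}(h+1,n-k)$.

Hy-FM never reads an online reward and never tests a function against online transitions. It uses interaction only to see which states it reaches, and it hedges over the whole class at those states. Hy-Q instead discards functions after they fail, and the rank bounds the number of failures.

This difference matters even for convex classes. Take $H=1$ and actions $0,\dots,N$. Action $0$ is covered and pays $1/2$, and the others pay $0$. Let $\mathcal F_0$ consist of the nonnegative $f$ with $f(0)=1/2$ and $\sum_{a\ge1}f(a)\le1$. Every untried action $a\ge1$ is greedy for some least squares solution, so Hy-Q may lose $1/2$ in each of $N$ rounds.

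## 5 Theoretical Analysis: Models of Arbitrary Bilinear Rank

We first state our assumption on the class and our notion of coverage.

**Assumption 1 (Hull completeness).** For every $h$ and every $f\in\bar{\mathcal F}_{h+1}$, we have $\mathcal Tf\in\mathcal F_h$.

For a convex class this is exactly the assumption of Song et al. (2022), since completeness implies realizability by backward induction. Convexity is a property of the class alone, so the learner can check it.

**Definition 1 (Certified transfer coefficients).** A *certificate* for a policy $\pi$ is a sequence of functions $\omega_h\in L^2(\nu_h)$ such that
$$\sum_h\mathbb E_{d_h^\pi}[\mathcal E_h(f)]\le\sum_h\mathbb E_{\nu_h}[\omega_h\,\mathcal E_h(f)]\qquad\text{for all }f\in\bar{\mathcal F}.$$
Let $C^\pm_\pi$ be the least norm $\|\omega\|_\nu$ of a certificate, and $C^+_\pi$ the least norm of a nonnegative certificate. Each is $\infty$ if no such certificate exists.

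Certificates appear only in the analysis, and the learner needs no class that contains one. The transfer coefficient $C_\pi$ of Song et al. is the least $C\ge0$ with $\sum_h\mathbb E_{d^\pi_h}[\mathcal E_h(f)]\le C\|\mathcal E(f)\|_\nu$ for all $f\in\mathcal F$. Our coefficients can be larger, but the usual coverage conditions still bound them. For a feature map $\phi$, write $\phi_h^\pi=\mathbb E_{d_h^\pi}\phi$ and $\Sigma_h=\mathbb E_{\nu_h}\phi\phi^\top$, which we assume is invertible.

**Lemma 1 (Bounds on the coefficients).** Under Assumption 1, the following hold.

- (a) $C_\pi\le C_\pi^\pm\le C_\pi^+\le\|d^\pi/\nu\|_\nu\le\big(H\sup_{h,x}d_h^\pi(x)/\nu_h(x)\big)^{1/2}$.
- (b) Suppose $\mathcal F$ is convex and there is $\lambda>0$ with $\mathcal Tf+\lambda(g-g')\in\mathcal F_h$ for all $h$, $f\in\mathcal F_{h+1}$ and $g,g'\in\mathcal F_h$. Then $C_\pi^\pm=C_\pi$.
- (c) If all functions in $\mathcal F$ are linear in $\phi$, then $(C_\pi^\pm)^2\le\sum_h\|\phi_h^\pi\|^2_{\Sigma_h^{-1}}$.
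- (d) Suppose $P(s'|x)=\phi(x)^\top\mu(s')$, $\nu$ is the occupancy of a policy, and $\pi_h(a|s)\le\alpha\,\nu_h(a|s)$ everywhere. Then $(C_\pi^+)^2\le\alpha\big(1+\sum_h\|\phi_h^\pi\|^2_{\Sigma_h^{-1}}\big)$.

Part (b) applies, for example, when each $\mathcal F_h$ is a norm ball and the backups lie in a smaller concentric ball.

**Theorem 1 (Cumulative suboptimality).** Suppose Assumption 1 holds, and fix a comparator $\pi^e$. Let $\pi^t$ be the policy that Algorithm 1 runs in episode $t$.

- (a) With probability at least $1-\delta$,
$$\sum_{t=1}^T\big(V^{\pi^e}-V^{\pi^t}\big)=O\Big(\kappa\sqrt\iota\,\Big(C^\pm_{\pi^e}\,T\sqrt{H/m}+H^2\sqrt T\Big)\Big).$$
For $m=T$ this is $\widetilde O\big((C^\pm_{\pi^e}\sqrt H+H^2)\sqrt{TL}\big)$.
- (b) If $\mathcal F$ is convex and (1) is replaced by the procedure of Lemma 7(b), the same bound holds with $C^+_{\pi^e}$ in place of $C^\pm_{\pi^e}$. The algorithm then uses $\mathrm{poly}(H,A,m,T)$ oracle calls, function evaluations and arithmetic operations.

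Neither version needs to know the coefficient. If only the final policy matters, a single forward pass suffices. We quote sample complexities for classes whose $L$ grows at most logarithmically in $\bar n$. The suboptimality bounds hold for every $L$.

**Corollary 1 (Sample complexity).** Let $C$ be the coefficient in either part of Theorem 1. One weighting step on $n$ initial states, followed by one forward pass with batch size $n$, gives with probability at least $1-\delta$ a policy $\pi$ with
$$V^{\pi^e}-V^\pi\le13C\Delta+(H+3)\varepsilon_n.$$
So suboptimality $\epsilon$ is reached with $\widetilde O(\max\{C^2,1\}H^2L/\epsilon^2)$ offline transitions and $\widetilde O(H^3L/\epsilon^2)$ episodes.

The weaker coefficient $C^\pm$ also permits an oracle-efficient algorithm, at a higher online cost.

**Theorem 2 (Oracle efficiency in general).** Suppose Assumption 1 holds and a positive bound $C\ge C^\pm_{\pi^e}$ is known. There is an algorithm that makes $m$ forward passes with batch size $n$, uses $\mathrm{poly}(H,A,m,n)$ oracle calls and operations, and returns a mixture of policies $\hat\pi$ such that, with probability at least $1-\delta$,
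$$V^{\pi^e}-V^{\hat\pi}\le11C\Delta+H\varepsilon_n.$$

To compare with Hy-Q, recall the meaning of bilinear rank $d$. At each step, the average Bellman error of $g$ under the greedy policy of $f$ is, up to sign, an inner product of bounded vectors $X_h(f),W_h(g)\in\mathbb R^d$. If one keeps the two terms in the proof of Song et al. separate and takes union bounds step by step, their bound becomes $\widetilde O((C_{\pi^e}\sqrt H+H\sqrt d)\sqrt{TL})$.

Theorem 1 keeps the form of the offline term and replaces $H\sqrt d$ by $H^2$. The Hy-Q term is smaller when $d<H^2$, while ours does not grow with $d$. For the final policy there is no need to choose between them. One can run both algorithms and keep the better output, using $O(\log(1/\delta)/\epsilon^2)$ evaluation episodes.

### 5.1 Proof Sketch

Fix any weights $w$ and ignore sampling errors. The matching step at $h$ gives a witness $f_h$ with
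$$\mathbb E^\pi[g(s_h,a_h)]\ge\mathbb E^\pi[v_{f_h}(s_h)]+\langle w_h,g-f_h\rangle\qquad\text{for all }g\in\mathcal F_h.$$
The next witness $f_{h+1}$ depends on $\pi_h$ and is not yet known. Whatever it turns out to be, Assumption 1 places $\mathcal Tf_{h+1}$ in $\mathcal F_h$, so we may take $g=\mathcal Tf_{h+1}$. The inequalities then telescope to
$$V^\pi\ge\mathcal L(f,w).$$
Each witness is a mixed strategy in a zero-sum game. This is why we need the backups of the convex hull.

A certificate for $\pi^e$ gives weights $w^e$ with $\mathcal L(f,w^e)\ge V^{\pi^e}$ for every $f$. The weighting step finds weights that are at least as good. By Cauchy–Schwarz, the error in estimating $\mathcal L(f,w)$ is at most $\|w\|$ times the regression error. We can therefore optimize over all weight vectors without paying for their number.

### 5.2 The Linear Bellman Completeness Model

Here $\mathcal F_h=\{\theta^\top\phi:\|\theta\|_2\le1\}$ for a known feature map into the unit ball of $\mathbb R^d$, and the class is complete. It is convex, and $L=\widetilde O(d)$. Corollary 1 needs $\widetilde O((C^2+H)H^2d/\epsilon^2)$ samples in total, where $C=C^\pm_{\pi^e}$ is bounded by Lemma 1(c). The bound stated for Hy-Q is $\widetilde O(C_{\pi^e}^2H^4d^2/\epsilon^2)$. The oracle is a norm-constrained linear regression.

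### 5.3 Low-rank MDP

Here $P(s'|x)=\phi^\star(x)^\top\mu^\star(s')$, where $\phi^\star$ lies in a known finite class $\Phi$ of maps into the unit ball of $\mathbb R^d$. As usual, $\|\sum_sv(s)\mu^\star(s)\|_2\le\sqrt d$ whenever $|v|\le1$. Suppose that rewards are at most $1/H$, and that mean rewards are linear in $\phi^\star$ with coefficient norm at most $\sqrt d$.

Let $\mathcal F_h$ consist of the functions $\theta^\top\phi$ with $\phi\in\Phi$ and $\|\theta\|_2\le2\sqrt d$, clipped to $[0,1-h/H]$. This class need not be convex. It satisfies Assumption 1, because it contains the backup of every function with values in $[0,1-(h+1)/H]$.

Corollary 1 needs $\widetilde O((C^2+H)H^2(d+\log|\Phi|)/\epsilon^2)$ samples, with only polylogarithmic dependence on $A$. The bound stated for Hy-Q scales as $d^2H^4A$. Both of these models also admit specialized offline methods, unlike the problems in Section 5.5.

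### 5.4 Why is completeness alone not enough?

Under the hypotheses of Song et al., the dependence on $d$ cannot be improved by any algorithm.

**Theorem 3.** For all $d\ge2$, $T\ge d$ and $m$, there is a family of MDPs with $H=2$ and a common class $\mathcal F$ with $|\mathcal F|=d$. In each of these MDPs, $\mathcal F$ is Bellman complete, the bilinear rank is at most $d$, and $\nu$ is the occupancy of an optimal policy. Every hybrid algorithm has expected cumulative suboptimality at least $\sqrt{dT}/50$ on some member of the family.

### 5.5 Why are both kinds of data needed?

**Theorem 4.** For all $N\ge4$ and $M\ge2$, there is a family of MDPs with $H=2$ and a common convex class $\mathcal F$. In each of these MDPs, $\mathcal F$ is Bellman complete, the bilinear rank is at least $N-1$, and $\nu$ is the occupancy of an optimal policy. Moreover:

- (a) Every offline algorithm with $m\le M/2$ has expected suboptimality at least $1/16$ on some member.
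- (b) Every online algorithm that uses at most $N/4$ episodes outputs a policy with expected suboptimality at least $1/4$ on some member.
- (c) For fixed $\epsilon,\delta$ and large $N$, the oracle-efficient algorithm of Corollary 1 is $\epsilon$-optimal with probability at least $1-\delta$ using $m=n=O(\log^2N)$, for every $M$.

Both constructions use a tie between a covered branch and an uncovered one, as in Zhan et al. (2022) and Chen and Jiang (2022). They hide the covered action in a large state space, in the manner of Foster et al. (2022) and Liu et al. (2026). The additional difficulty in Theorem 4 is to keep the branches almost tied under every convex combination of value functions.

## 6 Conclusion

For convex value classes, Bellman completeness and coverage of one policy make hybrid RL efficient at any bilinear rank. Three questions remain open. We do not know whether $C^\pm_\pi$ can be replaced by $C_\pi$ without the condition in Lemma 1(b). We do not know whether the rate in Theorem 1(a) is attainable with the oracle alone. Finally, we do not know whether the factor $H^2$ is necessary.

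## Appendix A: Proofs for Section 5

**Additional notation.** Assumption 1 is in force in Sections A.1–A.4. The letter $c$ denotes absolute constants that do not depend on $c_0$. Put $\delta'=\delta/(4H\bar n)$ and $\tau=3\iota$. A union of at most $3H\bar ne^{2L}$ events, each of probability at most $e^{-\tau}$, has probability at most $\delta'$. This covers every union bound inside the lemmas below. We also use that $L/\bar n\le\min\{\iota/k,\sqrt{\iota/k}\}$ for $k\le\bar n$.

### A.1 Supporting lemmas for Theorem 1

We begin with the offline data. Define the regression noise
$$\xi_{h,i}(f)=r_{h,i}+v_{f_{h+1}}(s'_{h,i})-\mathcal Tf_{h+1}(x_{h,i}).$$

**Lemma 2 (Regression).** With probability at least $1-\delta'$, the following hold for all $f\in\bar{\mathcal F}$.

- (a) $\|\widehat{\mathcal E}(f)-\mathcal E(f)\|\le\Delta$.
- (b) $|\langle u,\xi(f)\rangle|\le\frac12\Delta(\|u\|+\Delta)$ for every positive part $u=(g-g')_+$ with $g,g'\in\mathcal F$.

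*Proof.* Put $b=\kappa\sqrt{\iota/m}$. For each $h$, condition on the pairs $x_{h,i}$. Apply Lemma 8 to each of the vectors $u_h=g-g'$ and $u_h=(g-g')_+$ with $g,g'\in\mathcal F_h^\circ$. A union bound gives $|\langle u_h,\xi_h(f)\rangle|\le cb\|u_h\|$ for all these vectors, all $h$ and all $f$.

For general $g,g'\in\mathcal F_h$, the vector $u_h$ is within $2L/\bar n\le2\min\{b,b^2\}$ of one of these in sup norm. Since $|\xi_{h,i}|\le3$, we obtain
$$|\langle u_h,\xi_h(f)\rangle|\le cb\|u_h\|+cb^2.\tag{4}$$
Summing over $h$ gives at most $cb\sqrt H\|u\|+cHb^2$. As $\Delta=c_0b\sqrt H$, this proves (b) for large $c_0$.

For (a), take $u_h=\widehat{\mathcal T}f_{h+1}-\mathcal Tf_{h+1}$. Both functions lie in $\mathcal F_h$, so optimality of least squares gives $\|u_h\|^2\le2\langle u_h,\xi_h(f)\rangle$. By (4), $\|u_h\|\le cb$. Hence $\|u\|\le\Delta$. ∎

Next we move a certificate from the population to the sample.

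**Lemma 3 (Comparator weights).** Let $\omega$ be a certificate for $\pi^e$ with $\|\omega\|_\nu\le C$. With probability at least $1-\delta'$, there is a weight vector $w^e$, nonnegative if $\omega$ is, such that $\|w^e\|\le2C$ and
$$\mathcal L(f,w^e)\ge V^{\pi^e}-C\Delta\qquad\text{for all }f\in\bar{\mathcal F}.$$

*Proof.* Let $C_h^2=\mathbb E_{\nu_h}\omega_h^2$. If $C_h=0$, take $w_h^e=0$. Otherwise set $K_h=C_h\sqrt{m/\tau}$, $\tilde\omega_h=\omega_h\mathbf 1\{|\omega_h|\le K_h\}$ and $w^e_{h,i}=\tilde\omega_h(x_{h,i})$. The truncation error is
$$\mathbb E_{\nu_h}|\omega_h-\tilde\omega_h|\le C_h^2/K_h=C_h\sqrt{\tau/m}.$$
The variable $\tilde\omega_h^2$ lies in $[0,K_h^2]$ and has variance at most $K_h^2C_h^2$. By Bernstein's inequality,
$$\|w_h^e\|^2\le C_h^2+K_hC_h\sqrt{2\tau/m}+2K_h^2\tau/(3m)\le4C_h^2.$$
For $g\in\mathcal F_h^\circ$, the variable $\tilde\omega_hg$ is bounded by $K_h$ and has variance at most $C_h^2$. Bernstein's inequality and the truncation bound give
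$$|\langle w_h^e,g\rangle-\mathbb E_{\nu_h}[\omega_hg]|\le cC_h\sqrt{\iota/m}.$$
All these bounds hold together with probability at least $1-\delta'$. The last one extends to $\mathcal F_h$ at an extra cost of $3C_hL/\bar n$, and then to $\bar{\mathcal F}_h$ by linearity.

Apply it to $\mathcal Tf_{h+1}$ and to $f_h$, and use $\sum_hC_h\le\sqrt HC$. With the certificate inequality, this gives
$$\langle w^e,\mathcal E(f)\rangle\ge\sum_h\mathbb E_{d_h^{\pi^e}}[\mathcal E_h(f)]-C\Delta.$$
Finally, $f_h(s,a)\le v_{f_h}(s)$, so
$$\sum_h\mathbb E_{d_h^{\pi^e}}[\mathcal E_h(f)]\ge\sum_h\mathbb E^{\pi^e}\big[r_h+v_{f_{h+1}}(s_{h+1})-v_{f_h}(s_h)\big]=V^{\pi^e}-\mathbb E_{d_0}v_{f_0}.\qquad∎$$

We now turn to the matching step, first on a sample and then on the population.

**Lemma 4 (The empirical game).** For any $w_h$ and any multiset $S$ of $k$ states, a pair $(q_S,f_S)$ satisfying (2) can be computed with $J=\lceil k\ln A\rceil$ oracle calls. The output is deterministic and does not depend on the order of $S$.

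*Proof.* The oracle can approximately minimize any linear objective $\sum_{x\in X}z_xg(x)$ with $X$ finite. With labels $-\lambda z_x$, the squared loss equals $\sum_xg(x)^2+2\lambda\sum_xz_xg(x)$ plus a constant. The oracle's output is therefore within $|X|/(2\lambda)$ of the infimum of the linear objective. We take $\lambda=|X|\sqrt k$ and list $X$ in a fixed order.

For $j=1,\dots,J$, let $q^j(a|s)\propto\exp(\eta\sum_{i<j}g^i(s,a))$, where $\eta=\sqrt{2\ln A/J}$. Let $g^j\in\mathcal F_h$ minimize $\widehat{\mathbb E}_Sg(s,q^j)-\langle w_h,g\rangle$ to within $1/\sqrt k$. Let $q_S$ and $f_S$ be the averages of the $q^j$ and the $g^j$. For every $g\in\mathcal F_h$,
$$\begin{aligned}\widehat{\mathbb E}_Sg(s,q_S)-\langle w_h,g\rangle&\ge\frac1J\sum_j\widehat{\mathbb E}_Sg^j(s,q^j)-\langle w_h,f_S\rangle-\frac1{\sqrt k}\\&\ge\widehat{\mathbb E}_Sv_{f_S}-\langle w_h,f_S\rangle-\frac{1+\sqrt2}{\sqrt k}.\end{aligned}$$
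The second line applies Lemma 9(a) at each state. ∎

**Lemma 5 (Matching).** Fix the offline data and $w_h$. Let $s_1,\dots,s_n$ be i.i.d. from a distribution $p$, with $n\le\bar n$. With probability at least $1-\delta'$, the output of (3) satisfies
$$\mathbb E_p\,g(s,\pi_h)\ge\mathbb E_p\,v_{f_h}+\langle w_h,g-f_h\rangle-\varepsilon_n\qquad\text{for all }g\in\mathcal F_h.\tag{5}$$

*Proof.* Fix $g\in\mathcal F_h^\circ$ and let $X_k=g(s_k,q_{S_k})\in[-1,1]$. Conditioning on the past gives
$$\mathbb E[X_k\mid s_1,\dots,s_{k-1}]=\mathbb E_{s\sim p}\,g(s,q_{S_{k-1}+s}).$$
The average of these quantities over $k$ is $\mathbb E_pg(s,\pi_h)$.

Now let $\mathcal G_k=\sigma(S_k,s_{k+1},\dots,s_n)$. Then $\mathcal G_n\subset\dots\subset\mathcal G_0$, and $X_k$ is $\mathcal G_{k-1}$-measurable. By exchangeability, $s_k$ is uniform on the multiset $S_k$ given $\mathcal G_k$. Hence
$$\mathbb E[X_k\mid\mathcal G_k]=\widehat{\mathbb E}_{S_k}g(s,q_{S_k}).$$
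Apply the Azuma–Hoeffding inequality to $\sum_kX_k$ once in each direction of time, and take a union bound over $\mathcal F_h^\circ$. This gives
$$\mathbb E_pg(s,\pi_h)\ge\frac1n\sum_k\widehat{\mathbb E}_{S_k}g(s,q_{S_k})-c\sqrt{\iota/n}.$$
The inequality extends to all $g\in\mathcal F_h$ at an extra cost of $2L/\bar n$.

By Lemma 8 with $u=(1,\dots,1)$, we also have $\widehat{\mathbb E}_{S_k}v_f\ge\mathbb E_pv_f-c\kappa\sqrt{\iota/k}$ for all $k\le n$ and $f\in\bar{\mathcal F}_h$. Combine these bounds with (2) and $\sum_{k\le n}k^{-1/2}\le2\sqrt n$ to get
$$\mathbb E_pg(s,\pi_h)\ge\frac1n\sum_k\mathbb E_pv_{f_{S_k}}+\langle w_h,g-f_h\rangle-c\kappa\sqrt{\iota/n}.$$
Since $f\mapsto v_f(s)$ is convex, the first term on the right is at least $\mathbb E_pv_{f_h}$. ∎

The next lemma takes the place of the rank argument in the analysis of Hy-Q.

**Lemma 6 (Value of a forward pass).** Suppose that for each $h$, the pair $(\pi_h,f_h)$ satisfies (5) with $n=n_h$ and with $p$ the distribution of $s_h$ under $\pi_0,\dots,\pi_{h-1}$. Then $V^\pi\ge\mathcal L(f,w)-\sum_h\varepsilon_{n_h}$.

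*Proof.* Since $f_{h+1}\in\bar{\mathcal F}_{h+1}$, Assumption 1 allows $g=\mathcal Tf_{h+1}$ in (5). Thus
$$\mathbb E^\pi[r_h+v_{f_{h+1}}(s_{h+1})]\ge\mathbb E^\pi[v_{f_h}(s_h)]+\langle w_h,\mathcal E_h(f)\rangle-\varepsilon_{n_h}.$$
Sum over $h$ and use $f_H=0$. ∎

It remains to analyze the weighting step. By Lemma 8, a sample of $k\le\bar n$ initial states satisfies, with probability at least $1-\delta'$,
$$\sup_{f_0\in\bar{\mathcal F}_0}|\widehat{\mathbb E}_0v_{f_0}-\mathbb E_{d_0}v_{f_0}|\le\varepsilon_k.\tag{6}$$

**Lemma 7 (Weighting).** Suppose that (6) and the conclusions of Lemmas 2 and 3 hold, and that $2C\Delta\le1$. Then
$$\inf_{f\in\bar{\mathcal F}}\mathcal L(f,w)\ge V^{\pi^e}-13C\Delta-3\varepsilon_k$$
in each of the following cases.

- (a) The vector $w$ solves (1).
- (b) The class $\mathcal F$ is convex, $w^e\ge0$, and $w$ is the output of the procedure in the proof. This procedure uses $\mathrm{poly}(H,A,m,k)$ oracle calls and operations.

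*Proof of (a).* The objective in (1) is Lipschitz in $w$, so a maximizer exists. By (6) and Lemma 2(a), the expression in square brackets in (1) is within $\varepsilon_k+\Delta\|w\|$ of $\mathcal L(f,w)$, for every $f$ and $w$. The vector $w^e$ is feasible. Comparing the maximizer with it gives
$$\inf_f\mathcal L(f,w)\ge\inf_f\mathcal L(f,w^e)-2\Delta\|w^e\|-2\varepsilon_k\ge V^{\pi^e}-5C\Delta-2\varepsilon_k.$$

*Proof of (b).* Define
$$\widetilde{\mathcal L}(f,w)=\widehat{\mathbb E}_0v_{f_0}+\frac1m\sum_{h,i}w_{h,i}\big(r_{h,i}+v_{f_{h+1}}(s'_{h,i})-f_h(x_{h,i})\big)-\Delta\|w\|.$$
This function can be computed from the data, and it is convex in $f$ when $w\ge0$. It depends on $f$ only through its values on a set $X$ of at most $(A+1)Hm+Ak$ points. Viewed in $\mathbb R^X$, the class $\mathcal F$ is convex and has diameter at most $D=2\sqrt{|X|}$. Euclidean projection onto it takes one oracle call for each $h$. When $w\ge0$ and $\|w\|\le1/\Delta$, subgradients in $f$ have $\ell_1$ norm, and hence $\ell_2$ norm, at most $G=1+2\sqrt H/\Delta$.

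The procedure starts from any $f^1\in\mathcal F$ and runs for $J=\lceil(DG/\varepsilon_k)^2\rceil$ rounds. In round $j$ it sets
$$u^j=\widehat{\mathcal E}(f^j)_+,\qquad w^j=\begin{cases}u^j/(\Delta\|u^j\|)&\text{if }\|u^j\|>5\Delta,\\0&\text{otherwise.}\end{cases}$$
It obtains $f^{j+1}$ by a projected subgradient step on $\widetilde{\mathcal L}(\cdot,w^j)$ with step size $D/(G\sqrt J)$. It returns $w=\frac1J\sum_jw^j$. Since $\sqrt H/\Delta\le\sqrt m$ and $1/\varepsilon_k\le\sqrt k$, the number of rounds is polynomial.

Lemma 2(b) gives $|\langle w^j,\xi(f)\rangle|\le\Delta\|w^j\|$ for all $f$ and $j$. Therefore
$$0\le\widehat{\mathbb E}_0v_{f_0}+\langle w^j,\mathcal E(f)\rangle-\widetilde{\mathcal L}(f,w^j)\le2\Delta\|w^j\|.\tag{7}$$
We claim that $\widetilde{\mathcal L}(f^j,w^j)\ge V^{\pi^e}-13C\Delta-\varepsilon_k$ in every round.

If $w^j\ne0$, then $\|w^j\|=1/\Delta$ and $\langle w^j,\widehat{\mathcal E}(f^j)\rangle=\|u^j\|/\Delta>5$. By Lemma 2(a), $\langle w^j,\mathcal E(f^j)\rangle>4$. Then (7) gives $\widetilde{\mathcal L}(f^j,w^j)\ge-1+4-2=1\ge V^{\pi^e}$.

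If $w^j=0$, then $\|\mathcal E(f^j)_+\|\le6\Delta$ by Lemma 2(a). Since $w^e\ge0$, it follows that $\langle w^e,\mathcal E(f^j)\rangle\le12C\Delta$. By (6) and Lemma 3,
$$\widetilde{\mathcal L}(f^j,0)=\widehat{\mathbb E}_0v_{f_0^j}\ge\mathcal L(f^j,w^e)-12C\Delta-\varepsilon_k\ge V^{\pi^e}-13C\Delta-\varepsilon_k.$$
This proves the claim.

For any $f\in\mathcal F$, we now use (6) and (7), and then Lemma 9(b), to get
$$\mathcal L(f,w)\ge\frac1J\sum_j\widetilde{\mathcal L}(f,w^j)-\varepsilon_k\ge\frac1J\sum_j\widetilde{\mathcal L}(f^j,w^j)-2\varepsilon_k.$$
The claim completes the proof. ∎

### A.2 Proof of Theorem 1

Let $C=C^\pm_{\pi^e}$ in part (a) and $C=C^+_{\pi^e}$ in part (b). We may assume $2C\Delta\le1$, since otherwise the bound is trivial. The relevant certificates form a closed convex subset of a Hilbert space, so one of them has norm $C$. Apply Lemma 3 to it.

*The good event.* At least one episode precedes the first execution of line 3, and at least one lies between any two executions. Hence line 3 is executed at most $T$ times.

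For $h\ge0$, the call $\mathrm{Play}(h,k)$ changes neither $w$ nor $\pi_0,\dots,\pi_{h-1}$. Conditionally on the history before this call, its $k$ states at step $h$ are therefore i.i.d. from the roll-in distribution. The same holds for the initial states when $h=-1$. So each execution of line 3 satisfies (5) or (6), as appropriate, with conditional probability at least $1-\delta'$. Together with Lemmas 2 and 3, the total failure probability is at most $(T+2)\delta'\le\delta$. We work on the complementary event.

*One episode.* Consider an episode run by a call $\mathrm{Play}(H,\cdot)$. Its weights were computed from some number $k_{-1}$ of states. Each $\pi_h$ was computed from $k_h$ states, under the current $w$ and $\pi_0,\dots,\pi_{h-1}$. By Lemmas 6 and 7, its suboptimality is at most
$$13C\Delta+3\sum_{h=-1}^{H-1}\varepsilon_{k_h}.$$
Every other episode has suboptimality at most $1$.

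*Summing over episodes.* Charge $3\varepsilon_k$ to each of the $n-k$ episodes in line 4, and charge $1$ to each episode run in line 1 with $h<H$. Let $R_h(n)$ be the total charge made within $\mathrm{Play}(h,n)$. The cumulative suboptimality is at most $13C\Delta T+R_{-1}(T)$.

We have $R_H(n)=0$. For $h<H$ and $n<\rho$, we have $R_h(n)=n\le\sqrt{\rho n}$. In the remaining case $n/(2\rho)\le k\le n/\rho$, and so
$$R_h(n)\le R_h(k)+\beta\sqrt n+R_{h+1}(n-k),\qquad\text{where }\beta=3\varepsilon_1\sqrt{2\rho}.$$

Define $a_H=0$ and $a_h=(1+\frac1{H+1})(a_{h+1}+\beta)$. We show that $R_h(n)\le a_h\sqrt n$ for all $h$, by induction on $n$. The base cases hold because $a_h\ge\beta\ge\sqrt\rho$ for $h<H$. In the inductive step, $\sqrt\rho=H+2$ gives
$$R_h(n)\le\Big(\frac{a_h}{H+2}+\beta+a_{h+1}\Big)\sqrt n=a_h\sqrt n.$$
Finally, $a_{-1}\le e(H+1)\beta=O(H^2\kappa\sqrt\iota)$. This proves the bound in both parts.

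In part (b), each action requires at most one run of Lemma 4, and there are at most $T$ runs of Lemma 7(b). The computation is therefore polynomial. ∎

*Proof of Corollary 1.* We may again assume $2C\Delta\le1$. We need Lemmas 2 and 3, inequality (6), and $H$ applications of Lemma 5. These fail with total probability at most $(H+3)\delta'\le\delta$. Lemmas 6 and 7 then give the stated bound. For the sample sizes, take $m=\widetilde O(\max\{C^2,1\}HL/\epsilon^2)$ and $n=\widetilde O(H^2L/\epsilon^2)$. The algorithm uses $Hm$ offline transitions and $(H+1)n$ episodes. ∎

### A.3 Proof of Theorem 2

With signed weights, $\mathcal L(\cdot,w)$ need not be convex. We avoid minimizing it by using the witnesses of the forward pass to update $w$.

Put $G=2\sqrt H+\Delta$, $\eta=2C/(G\sqrt m)$ and $w^1=0$. For $j=1,\dots,m$, run a forward pass with weights $w^j$, and let $\pi^j$ and $f^j$ be its policy and witnesses. Then set
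$$w^{j+1}=w^j+\eta\big(\widehat{\mathcal E}(f^j)-\Delta\,w^j/\|w^j\|\big),$$
with $0/0=0$. Return the uniform mixture $\hat\pi$ of $\pi^1,\dots,\pi^m$. Each round uses Lemma 4 polynomially many times and makes $H$ further oracle calls.

Lemmas 2 and 3 and the $Hm$ applications of Lemma 5 all hold with probability at least $1-\delta$. On this event, Lemmas 3 and 6 give
$$V^{\pi^e}-V^{\pi^j}\le\langle w^e-w^j,\mathcal E(f^j)\rangle+C\Delta+H\varepsilon_n.$$
Let $\psi^j(w)=\langle w,\widehat{\mathcal E}(f^j)\rangle-\Delta\|w\|$. By Lemma 2(a),
$$\langle w^e-w^j,\mathcal E(f^j)\rangle\le\psi^j(w^e)-\psi^j(w^j)+2\Delta\|w^e\|.$$

The update is supergradient ascent on the concave functions $\psi^j$, whose supergradients have norm at most $G$. Since $\|w^e\|\le2C$ and $\sqrt{H/m}\le\Delta$, Lemma 9(b) gives
$$\frac1m\sum_j\big(\psi^j(w^e)-\psi^j(w^j)\big)\le\frac{2CG}{\sqrt m}\le6C\Delta.$$
Averaging over $j$ yields $V^{\pi^e}-V^{\hat\pi}\le(6+4+1)C\Delta+H\varepsilon_n$. ∎

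### A.4 Bounds on the coefficients

*Proof of Lemma 1.* (a) The first inequality is Cauchy–Schwarz, and the second is immediate. The density ratio $d^\pi/\nu$ is a nonnegative certificate whenever its norm is finite. The last inequality follows from $\mathbb E_{\nu_h}(d_h^\pi/\nu_h)^2=\mathbb E_{d_h^\pi}[d_h^\pi/\nu_h]$.

(b) Let $\mathcal U=\prod_h(\mathcal F_h-\mathcal F_h)$ and $\ell(u)=\sum_h\mathbb E_{d_h^\pi}u_h$, and assume $C_\pi<\infty$. Given $u\in\mathcal U$, define $f_h=\mathcal Tf_{h+1}-\lambda u_h$ backward in $h$. Then $f\in\mathcal F$ and $\mathcal E(f)=\lambda u$, so $\ell(u)\le C_\pi\|u\|_\nu$.

The set $\mathcal U$ is convex and symmetric, so its span is the union of its multiples. Hence $|\ell(u)|\le C_\pi\|u\|_\nu$ on the span. By the Hahn–Banach and Riesz theorems, $\ell$ is represented there by some $\omega$ with $\|\omega\|_\nu\le C_\pi$. Every residual lies in $\mathcal U$, so $\omega$ is a certificate.

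(c) Let $\omega_h=\phi^\top\Sigma_h^{-1}\phi_h^\pi$. Then $\mathbb E_{\nu_h}[\omega_h\phi]=\phi_h^\pi$ and $\mathbb E_{\nu_h}\omega_h^2=\|\phi_h^\pi\|_{\Sigma_h^{-1}}^2$. All residuals are linear in $\phi$, so $\omega$ is a certificate.

(d) With $\omega_h$ as in (c), we have $d_{h+1}^\pi(s)=\mathbb E_{x\sim\nu_h}[\omega_h(x)P(s|x)]$. We also have $\nu_{h+1}(s)=\mathbb E_{x\sim\nu_h}P(s|x)$. The ratio of the two is thus the conditional expectation of $\omega_h(x)$ given the next state $s$. By Jensen's inequality, its second moment under $\nu_{h+1}$ is at most $\|\phi_h^\pi\|^2_{\Sigma_h^{-1}}$. At step $0$ the state ratio is $1$.

Including the action multiplies each second moment by at most $\sup_s\sum_a\pi_h(a|s)^2/\nu_h(a|s)\le\alpha$. Now apply (a). ∎

### A.5 Lower bounds

*Proof of Theorem 3.* Let $\gamma=\frac14\sqrt{d/T}$. The actions are $[d]$, and the initial state is uniform on $[M]$ for a large $M$. An MDP is indexed by a map $z:[M]\to\{1,2\}$ and an action $j^\star$.

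At $x\in[M]$ there is no reward. Action $z(x)$ leads to $s_{\rm safe}$, and every other action leads to $s_{\rm hard}$. Rewards at step $1$ are Bernoulli. Their mean is $\frac12+\gamma$ for all actions at $s_{\rm safe}$ and for action $j^\star$ at $s_{\rm hard}$, and it is $\frac12$ otherwise. The offline distribution is the occupancy of the optimal policy that plays $z(x)$ and then action $1$.

Let $\mathcal F_1$ consist of the $d$ possible mean reward functions, and let $\mathcal F_0$ contain only the constant $\frac12+\gamma$. Every $g\in\mathcal F_1$ has $v_g\equiv\frac12+\gamma$, so the class is complete. Since $|\mathcal F|=d$, the bilinear rank is at most $d$.

Draw $z$ and $j^\star$ uniformly and independently. Consider the ideal process in which $z(x)$ is redrawn at every occurrence of $x$, offline or online. It can be coupled with the real process so that the two agree unless one of the $m+T$ initial states repeats. A repeat has probability at most $(m+T)^2/M$.

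From a learner in the ideal process, we build an algorithm for the $d$-armed bandit at $s_{\rm hard}$. It simulates the offline data, which do not depend on $j^\star$. In each round it draws $x$, obtains the learner's first action, and pulls the arm that the learner would play at $s_{\rm hard}$. It then draws $z(x)$. If the first action differs from $z(x)$, it passes the reward to the learner. Otherwise it simulates $s_{\rm safe}$.

The first case has conditional probability at least $1/2$. So the learner's expected cumulative suboptimality is at least half that of the bandit algorithm. For this bandit with uniform $j^\star$, Auer et al. (2002, Theorem 5.1 and its proof) show that every algorithm satisfies
$$\gamma\,\mathbb E[\text{number of pulls of arms other than }j^\star]\ge\sqrt{dT}/20.$$
In the real process, the learner therefore loses at least $\sqrt{dT}/40-T(m+T)^2/M$ on average over the family. For large $M$ this is at least $\sqrt{dT}/50$. ∎

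*Proof of Theorem 4.* The actions are $[N]$. Let $\mathcal P_N$ be the probability simplex on $[N]$, with vertices $e_i$. The initial state is a special state $y$ with probability $1/2$, and is otherwise uniform on $[M]$. The states at step $1$ are $s_{\rm safe}$, $s_{\rm null}$ and the two-element subsets of $[N]$.

For $p\in\mathcal P_N$, define
$$g_p(s_{\rm safe},\cdot)=1,\qquad g_p(s_{\rm null},\cdot)=0,\qquad g_p(\{i,j\},i)=1-p_j,$$
and $g_p(\{i,j\},a)=0$ for $a\notin\{i,j\}$. The classes are
$$\mathcal F_1=\{g_p:p\in\mathcal P_N\},\qquad\mathcal F_0=\Big\{f:\ f(y,\cdot)\in\mathcal P_N,\ \ 1-\tfrac1{N-1}\le f\le1\text{ on }[M]\times[N]\Big\}.$$
Both are convex.

An MDP is indexed by $i^\star,j^\star\in[N]$ and $z:[M]\to\{1,2\}$, as follows.

- At $y$, action $i^\star$ pays $1$ and the others pay $0$. The next state is $s_{\rm null}$.
- At $x\in[M]$ there is no reward. Action $z(x)$ leads to $s_{\rm safe}$. Every other action leads to $\{i,j^\star\}$, with $i\ne j^\star$ uniform.
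- At step $1$ the reward is $g_{e_{j^\star}}$. Thus at $\{i,j^\star\}$, action $j^\star$ pays $1$ and the others pay $0$.

The optimal value is $1$. The offline distribution is the occupancy of the policy that plays $i^\star$ at $y$, $z(x)$ at $x$, and action $1$ at $s_{\rm safe}$ and $s_{\rm null}$.

To check completeness, note that $\mathcal T0=g_{e_{j^\star}}$, $\mathcal Tg_p(y,\cdot)=e_{i^\star}$ and $\mathcal Tg_p(x,z(x))=1$. For $a\ne z(x)$,
$$\mathcal Tg_p(x,a)=1-\frac1{N-1}\sum_{i\ne j^\star}\min\{p_i,p_{j^\star}\}\in\Big[1-\frac1{N-1},\,1\Big].$$

For the rank, let $f^i$ agree with the optimal value function except that $f_0^i(y,\cdot)=e_i$. For $i,l\ne i^\star$, the average Bellman error of $f^l$ at step $0$ under the greedy policy of $f^i$ has absolute value $\frac12\mathbf 1\{i=l\}$. So the bilinear rank is at least $N-1$.

For (a) and (b), draw $i^\star$, $j^\star$ and $z$ uniformly and independently.

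(a) The offline data are independent of $j^\star$ and reveal $z$ on at most $M/2$ states. With probability at least $1/4$, an episode starts at a state of $[M]$ that is absent from the data. From there, the output policy reaches a pair with probability at least $1/2$. Given that pair and everything the learner has seen, $j^\star$ is equally likely to be either element. The policy thus earns $0$ with conditional probability at least $1/2$. Its expected suboptimality is at least $1/16$.

(b) Run the output policy as episode $T+1$, where $T\le N/4$. Until $i^\star$ is first played at $y$, the interaction is the same as if all actions at $y$ paid $0$. Hence $i^\star$ is played at $y$ in these episodes with probability at most $(T+1)/N\le1/2$, even conditionally on the last episode starting at $y$. The expected suboptimality is at least $1/4$.

(c) Lemma 1(a) gives $C^+\le\sqrt2$ for the optimal policy above. Let $m=n=\bar n$ and $k=\lceil\sqrt{\bar n}\rceil$. At most $N^k$ vectors in $\mathcal P_N$ have entries that are multiples of $1/k$, and they form a sup-norm $(1/k)$-net of $\mathcal P_N$. They give a $(1/k)$-net of $\mathcal F_1$. If $k\le N-1$, they also give one of $\mathcal F_0$, by taking the value $1$ on $[M]\times[N]$.

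Since $1/k\le k\ln N/\bar n$, we may take $L=k\ln N$ provided that $L\le\bar n$. Choose $\bar n=\lceil K\ln^2N\rceil$ with a constant $K\ge4$. Both conditions hold for large $N$, and $\iota/\bar n\le2/\sqrt K+o(1)$. Corollary 1 gives suboptimality $O(K^{-1/4})+o(1)$, which is below $\epsilon$ for a suitable $K$. ∎

## Appendix B: Auxiliary Lemmas

**Lemma 8 (Uniform deviation over the hull).** Let $(r_i,s_i)$, $i\le n\le\bar n$, be independent, with $r_i\in[0,1]$. Put $Y_i(f)=r_i+v_f(s_i)$, and fix $u\in\mathbb R^n$ with Euclidean norm $|u|$. With probability at least $1-e^{-\tau}$,
$$Z:=\sup_{f\in\bar{\mathcal F}_h}\Big|\sum_iu_i\big(Y_i(f)-\mathbb EY_i(f)\big)\Big|\le c\kappa|u|\sqrt\iota.$$

*Proof.* Changing the $i$-th pair changes $Z$ by at most $3|u_i|$. By McDiarmid's inequality, $Z\le\mathbb EZ+3|u|\sqrt{\tau/2}$ with the stated probability. By symmetrization, it suffices to show that for fixed states and independent uniform signs $\sigma_i$,
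$$\mathbb E\sup_{f\in\bar{\mathcal F}_h}\Big|\sum_i\sigma_iu_iv_f(s_i)\Big|\le c\kappa|u|\sqrt L.$$
The rewards contribute at most $|u|$ to the symmetrized sum.

We use two facts. First, moving $f$ by $L/\bar n$ in sup norm changes the sum by at most $\sqrt n|u|L/\bar n\le|u|\sqrt L$. Second, for any $K$ vectors $z\in[-b,b]^n$, the sub-Gaussian maximal inequality gives
$$\mathbb E\max_z\Big|\sum_i\sigma_iu_iz_i\Big|\le b|u|\sqrt{2\ln(2K)}.\tag{8}$$
If $\mathcal F_h$ is convex, the first fact lets us restrict $f$ to $\mathcal F_h^\circ$, and (8) finishes the proof.

Otherwise, restrict $f$ to the convex hull of $\mathcal F_h^\circ$ and use Maurey's sampling argument (Pisier, 1981). Let $\gamma=\sqrt{2\ln(4nA)}$, and draw $4^j$ net elements independently from the mixture that defines $f$. By Hoeffding's inequality, with probability at least $1/2$ their average is within $2^{-j}\gamma$ of $f$ at all $nA$ points $(s_i,a)$. Fix such an average $f^{(j)}$ for each $j=0,\dots,J$, where $J=\lceil\log_4n\rceil$. Write
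$$v_f=v_{f^{(0)}}+\sum_{j=1}^J\big(v_{f^{(j)}}-v_{f^{(j-1)}}\big)+\big(v_f-v_{f^{(J)}}\big).$$

By (8), the first term contributes at most $c|u|\sqrt L$. On the sample, the $j$-th increment is bounded by $3\cdot2^{-j}\gamma$ and ranges over at most $\exp(2\cdot4^jL)$ vectors. By (8), it contributes at most $c\gamma|u|\sqrt L$. The last term contributes at most $\sqrt n|u|2^{-J}\gamma\le\gamma|u|$. The total is at most $c(J+1)\gamma|u|\sqrt L\le c\kappa|u|\sqrt L$. ∎

We also use two standard regret bounds. Both hold for adaptively chosen sequences.

**Lemma 9.**

- (a) (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2.) Let $z^1,\dots,z^J\in[-1,1]^A$, and let $q^j(a)\propto\exp(\eta\sum_{i<j}z^i(a))$ with $\eta=\sqrt{2\ln A/J}$. Then
$$\sum_j\sum_aq^j(a)z^j(a)\ge\max_a\sum_jz^j(a)-\sqrt{2J\ln A}.$$
- (b) (Zinkevich, 2003, with a constant step size.) Let $z^1,\dots,z^J$ be the iterates of projected subgradient descent on convex functions $\varphi^1,\dots,\varphi^J$ over a convex subset of a Euclidean space. Suppose that the subgradients have norm at most $G$ and the step size is $D/(G\sqrt J)$. Then every $z$ in the set within distance $D$ of $z^1$ satisfies
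$$\sum_j\varphi^j(z^j)\le\sum_j\varphi^j(z)+DG\sqrt J.$$
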